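# Can relative entropy and its maximization be derived from Jeffrey's rule?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeffrey's rule prescribes how to revise a distribution on learning the probability of an event. It mentions no entropy. We determine exactly where its repeated use can lead. On a continuum, finitely many true reports about single events can carry a positive density $p$ into a different positive density $q$ if and only if $q/p$ takes finitely many values and $\log(q/p)$ has positive true expectation. When the Kullback–Leibler divergences from the truth are finite, the latter condition says that $q$ has the smaller one.

There are three consequences. First, a lower semicontinuous measure of error which true reports never increase is a monotone function of this divergence, wherever the divergence is finite. Second, for finitely many outcomes, a known randomizer, and constraints on expectations of rational-valued functions that admit a positive solution, the maximum entropy posterior is reached in finitely many Jeffrey steps on probabilities fixed by the constraints. No other solution can be reached in this way. Third, a coordinate-invariant rule for convex constraints on finite partitions is either derivable, in the limit, from Jeffrey's rule, or can be driven by true information to give arbitrarily small probability to an event of positive true probability.

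## 1 Introduction

A rule of inference which claims a privileged status owes us an account of what goes wrong when another rule is used. For the maximum entropy principle, Jaynes (1957) offered a forecast: deductions from any other measure of information, "if carried far enough, will eventually lead to contradictions". Shore and Johnson (1980) sought to substantiate this by deriving the maximum relative entropy principle (MREP) from axioms of consistency.

Uffink (1995) found that their derivation needs the demand that two systems be treated as independent whether or not they are known to be. Without that demand the Rényi entropies qualify as well. He also observed that the word "consistency" was not being used in its logical sense, and that none of these entropies always changes in the appropriate direction when information is received. He closed by asking whether some further property distinguishes Shannon's expression, and how the Rényi rules compare with more general ones.

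Later work has largely kept to the axiomatic method. Some lists of postulates lead to the Rényi entropies or their mixtures (Jizba and Korbel, 2019; Mu et al., 2021). Others isolate Shannon's expression by combining regularity conditions with a principle of independence, transitivity or invariance under reweighting (Paris and Vencovská, 1990; Csiszár, 1991; Dominiak, Kovach and Tserenjigmid, 2025; Trésor, van de Laar and de Vries, 2026).

The present paper starts instead from the one problem on which all the Rényi rules agree. When the information consists of the probability of a single event, they all reduce to the rule of Jeffrey (1965). One would not expect this common ground to favour any of the rivals. But suppose that an agent applies Jeffrey's rule repeatedly and is only ever told the truth. Which beliefs can she arrive at? We answer this question exactly, and the answer is given by the Shannon relative entropy.

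One half of the answer is well known: a Jeffrey step on a true probability reduces the Kullback–Leibler divergence from the truth. This underlies iterative proportional fitting (Csiszár, 1975; see Diaconis and Zabell, 1982, and, for a related inequality, Jacobs, 2021). The converse, which to my knowledge is new, is that on a continuum this is the only obstruction, apart from an obvious finiteness condition. Relative entropy thus represents an accessibility relation, much as thermodynamic entropy does in the work of Lieb and Yngvason (1999).

Section 2 sets up the problem and section 3 states the main theorem. Section 4 derives the entropy expression from it, and section 5 the rule of maximizing that expression. Section 6 takes up consistency in the logical sense, and section 7 applies the result to the Rényi rules. The main theorem is proved in the appendix.

## 2 Jeffrey's rule and true reports

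The set $S$ of possible states is the unit interval, or a finite union of copies of it. Distributions are given by densities, and null sets are ignored. We write $p(A)$ for the probability of an event and $\langle f\rangle_p$ for an expectation. A density is *diffuse* if it is positive everywhere, and a function is *simple* if it takes finitely many values. The Kullback–Leibler divergence

$$D(t,p)=\int t\log\frac tp$$

is minus the relative entropy in Uffink's convention. The MREP selects the $q$ that minimizes $D(q,p)$ under the given constraint. For bounded $\theta$ we put

$$p[\theta]=\frac{p\,e^{\theta}}{\langle e^\theta\rangle_p},\qquad\text{so that}\qquad p[\theta][\eta]=p[\theta+\eta].$$

Let $p$ be diffuse, $0<p(A)<1$ and $0<c<1$. The *Jeffrey step* which gives $A$ the probability $c$ multiplies $p$ by $c/p(A)$ on $A$ and by $(1-c)/(1-p(A))$ elsewhere. Equivalently, it replaces $p$ by the unique density of the form $p[h1_A]$ that gives $A$ the probability $c$.

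The reports come from an informant who knows that the true density lies in a set $K$. We assume throughout that $K$ is non-empty, compact in $L^1$, and spans a finite-dimensional space. The basic case is $K=\{t\}$, where the informant knows the truth. An event or a bounded function is *settled* if its probability or expectation is the same for all $t\in K$. We distinguish two kinds of step.

1. In an *exact step* the informant reports the probability $c$ of a settled event $A$, and the agent makes the corresponding Jeffrey step.
2. In a *bound step* the informant reports that $A$ has probability at least $c$, where $p(A)<c\le\min_{t\in K}t(A)$. The agent makes the Jeffrey step which raises $p(A)$ to $c$.

We write $p\Rightarrow_K q$ if finitely many exact steps (possibly none) lead from $p$ to $q$, and $p\to_K q$ if finitely many bound steps do. An exact step that changes anything is a bound step, for $A$ or for its complement.

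## 3 The beliefs that can be reached

**Theorem 1** *Let $p\ne q$ be diffuse, and put $\theta=\log(q/p)$.*

*(a) $p\to_K q$ if and only if $\theta$ is simple and*

$$\langle\theta\rangle_t>0\quad\text{for all }t\in K. \tag{1}$$

*(b) $p\Rightarrow_K q$ if and only if (1) holds and $\theta$ is a real linear combination of settled, integer-valued simple functions.*

When $K=\{t\}$ every event is settled, so the two relations coincide. If moreover $D(t,p)<\infty$, then for $q\ne p$

$$p\Rightarrow_{\{t\}} q\quad\Longleftrightarrow\quad q/p\text{ is simple and }D(t,q)<D(t,p). \tag{2}$$

No limit is involved here, and no passage to many copies of the system.

For an illustration, let $t$ be uniform, and let $p$ spread the probabilities $0.9$ and $0.1$ uniformly over the two halves of the interval. Finitely many true reports will bring the agent to spread $0.11$ and $0.89$ uniformly over these halves. No finite sequence of them will bring her to $0.1$ and $0.9$.

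The reason for this freedom is as follows. If the agent's probability for an event is wrong by $\epsilon$, correcting it changes her density by an amount of order $\epsilon$, but reduces $D$ only by an amount of order $\epsilon^2$. She can therefore be led along a level surface of $D$ at vanishing cost. This mechanism is familiar from the steering of a quantum state by frequent measurements (Aharonov and Vardi, 1980). The work lies in using single events only, and in arriving exactly, although an informant who reports an exact value has no say in the size of the resulting step.

## 4 Justification of the entropy expression

A measure of the spread of a distribution may well increase when something is learned. It is more plausible to ask that a measure of its *error* should not increase when the true probability of an event is learned. Fallis and Lewis (2016) press a demand of this kind, for conditionalization, against the Brier score. For Jeffrey's rule the demand leaves only the choice of a scale.

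**Theorem 2** *Fix a density $t$. Let $E$ be a function on the diffuse densities $p$ with $D(t,p)<\infty$, lower semicontinuous in the $L^1$ norm. Then $E$ never increases in an exact step for $K=\{t\}$ if and only if*

$$E(p)=\Phi(D(t,p))$$

*for some non-decreasing function $\Phi$.*

*Proof.* The 'if' part follows from (2). For the converse it suffices to show that $D(t,q)\le D(t,p)$ implies $E(q)\le E(p)$. If $D(t,p)=0$, then $p=q=t$. Otherwise put $q'=(1-\epsilon)q+\epsilon t$ with $0<\epsilon<1$. By convexity $D(t,q')<D(t,p)$, so $\theta=\log(q'/p)$ is $t$-integrable with positive mean.

Choose simple functions $\theta_n\to\theta$ lying pointwise between $0$ and $\theta$. Since $pe^{\theta_n}\le p+q'$, dominated convergence gives $p[\theta_n]\to q'$ in $L^1$, and

$$\big\langle\log(p[\theta_n]/p)\big\rangle_t\to\langle\theta\rangle_t>0 .$$

By Theorem 1, $p\Rightarrow_{\{t\}}p[\theta_n]$ for large $n$, and hence $E(p[\theta_n])\le E(p)$. Now let $n\to\infty$ and then $\epsilon\to0$, using lower semicontinuity both times. QED.

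We have not assumed that $E$ is an integral, is additive, obeys a chain rule or comes from a scoring rule. The theorem differs in this respect from characterizations such as those of Baez and Fritz (2014) and Jiao et al. (2015). The freedom in $\Phi$ is the freedom of scale which, as Uffink stressed, is a matter of convention.

There is also a finite version, which needs no continuity. Suppose $E(t,p)$ is defined for strictly positive distributions on finite sets. Suppose it is unchanged when outcomes are relabelled, or are split in the same proportions under $t$ and $p$, and that true reports never increase it. Then $D(t,q)<D(t,p)$ implies $E(t,q)\le E(t,p)$. To see this, represent the three distributions by step densities and apply (2). The finitely many events involved generate a finite partition on which the whole process takes place.

## 5 Justification of the maximum

We turn to the usual problem of maximum entropy. There is a finite set $X$ of outcomes, a strictly positive prior $p$, and a list of constraints

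$$\langle f_j\rangle=c_j,\qquad j=1,\dots,m, \tag{3}$$

which some strictly positive distribution satisfies. The MREP posterior is then $q^*=p[\sum_j\lambda_jf_j]$ for suitable multipliers $\lambda_j$.

In general (3) fixes the probability of no proper, non-empty subset of $X$. For this reason the MREP appears to go essentially beyond Jeffrey's rule. Let us, however, give the agent a randomizer: a variable $u\in[0,1)$ which is known to be uniform and independent of the outcome. Thus $S=X\times[0,1)$, and each distribution on $X$ is identified with its product with the uniform distribution. Let $K$ be the set of these distributions that satisfy (3).

Many events are now settled. If $0\le f_1\le1$, for instance, the event $u<f_1(x)$ has probability $c_1$. The agent may work through such consequences of her information one at a time. We call $q$ a *uniform limit* of densities $q_n$ if $\log(q_n/q)\to0$ uniformly.

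**Theorem 3** *In this setting the following hold.*

*(a) The MREP posterior $q^*$ is a uniform limit of densities $q_n$ with $p\Rightarrow_K q_n$. No other member of $K$ is such a limit.*

*(b) If the $f_j$ are rational-valued, then $p\Rightarrow_K q^*$. The $c_j$ and the prior need not be rational.*

*(c) For a single constraint with $q^*\ne p$, we have $p\Rightarrow_K q^*$ if and only if the values of $f_1$ lie in an arithmetic progression.*

*Proof.* The function $\theta^*=\log(q^*/p)$ is a linear combination of $1$ and the $f_j$. It is therefore settled, with expectation $D(q^*,p)$.

Suppose $q\in K$ is a uniform limit as in (a). By Theorem 1 each $\log(q_n/p)$ is settled. Hence so are $\log(q/p)$ and $\log(q/q^*)$. Evaluating the expectation of the latter at $t=q$ and at $t=q^*$ gives $D(q,q^*)=-D(q^*,q)$, so $q=q^*$.

For the remaining assertions we may assume $q^*\ne p$, so that $D(q^*,p)>0$. Part (b) and the 'if' part of (c) then follow at once from Theorem 1(b).

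For existence in (a), choose $a$ and $b>0$ such that $g=a+b\theta^*$ has values in $(0,1)$. The events

$$E_k=\{(x,u):(u+k/M)\bmod 1<g(x)\},\qquad k=1,\dots,M,$$

have probability $\langle g\rangle_t$ under each $t\in K$, so they are settled. The average $g_M$ of their indicators is within $1/M$ of $g$. Hence $q^*$ is the uniform limit of $p[g_M/b]$, and for large $M$ these densities satisfy the conditions of Theorem 1(b).

For the 'only if' part of (c) we use an argument in the manner of Dehn (1903). By Theorem 1(b), $\theta^*$ is a combination of settled integer-valued functions. Expanding its coefficients in a basis over the rationals gives $\theta^*=\sum_i b_ih_i$, where the $b_i$ are rationally independent and the $h_i$ are settled and rational-valued. The value of $\theta^*$ determines that of each $h_i$. So the $h_i$ depend on $x$ only, and at least one is not constant. Because $K$ has a strictly positive member, every settled function of $x$ has the form $a+bf_1$. Thus $a+bf_1$ is rational-valued for some $b\ne0$, and the finitely many values of $f_1$ lie in an arithmetic progression. QED.

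Approximation of $q^*$ by an infinite sequence of rescalings is classical (Darroch and Ratcliff, 1972), and Csiszár (1989) interpreted it by projections on an enlarged space. The uniqueness argument above is a form of his Pythagorean identity. What is added here is that reports on single events suffice, and that the process can terminate. A canonical distribution over finitely many equally spaced energy levels, for example, is the exact outcome of finitely many Jeffrey steps.

**Corollary** *Suppose a rule assigns posteriors $R\circ p$ and $K\circ p$ to every simple diffuse prior on $X\times[0,1)$, for exact reports $R$ and for the sets $K$ of this section. Assume:*

1. *$R\circ p$ is given by Jeffrey's rule.*
2. *$K\circ p=p$ whenever $p\in K$.*
3. *$K\circ(R\circ p)=K\circ p$ whenever $R$ is true throughout $K$.*

*Then $K\circ p=q^*$ for all strictly positive priors on $X$ and all rational-valued $f_j$. If $K\circ p$ is continuous under uniform limits in $p$, this holds for real-valued $f_j$ too.*

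Indeed, by 1 and 3 the value of $K\circ p$ is constant along any sequence of exact steps. By Theorem 3 it therefore equals $K\circ q^*$, which is $q^*$ by 2. Conversely, the MREP obeys all three conditions; the third holds because an exact step changes $D(t,p)$ by the same amount for every $t\in K$.

Condition 3 says that hearing one consequence of your information in advance should not alter your final opinion. It is a special case of the transitivity postulate of Csiszár (1991), who used it together with regularity and locality. It is a substantive assumption. But we have not supposed that the rule maximizes anything, and the only independence involved is that of the randomizer, which is part of the given information.

## 6 Consistency in the logical sense

We now drop condition 3, and ask what happens to an arbitrary rule when its deductions are carried far enough.

A *finite constraint* $I$ consists of a partition of $S$ into non-null sets $A_1,\dots,A_n$ and a closed convex set $C$ of probability vectors, at least one of them strictly positive. It states that $(t(A_1),\dots,t(A_n))\in C$. A rule assigns a density $I\circ p$ satisfying $I$ to each diffuse prior $p$ and each $I$ in its domain. The domain must contain all reports of the probability of one event, and be closed under changes of coordinates. By a change of coordinates we mean any bimeasurable bijection $\Gamma$ of $S$ which preserves null sets in both directions. The rule is *invariant* if

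$$\Gamma(I\circ p)=(\Gamma I)\circ(\Gamma p).$$

No continuity is assumed.

A symmetry argument of the kind given by van Fraassen (1989, ch. 13) shows that an invariant rule has the form

$$I\circ p=\frac{\kappa_i}{\pi_i}\,p\quad\text{on }A_i,\qquad \pi_i=p(A_i), \tag{4}$$

where $\kappa=C\circ\pi$ depends only on $C$ and $\pi$. To see this, first take a $\Gamma$ which preserves $p$ and each cell, and is ergodic on each cell. The ratio of posterior to prior is $\Gamma$-invariant, and so constant on the cells. Next, any two partitioned priors with the same vector $\pi$ are related by some $\Gamma$, by the isomorphism theorem for atomless standard probability spaces. They therefore yield the same $\kappa$. In particular, every invariant rule contains Jeffrey's.

Call the rule *consistent* if the following holds for all diffuse $t$ and $p$ with $D(t,p)<\infty$, and every event $A$ with $t(A)>0$: the probabilities which $A$ receives, starting from $p$, after finite sequences of constraints true of $t$ are bounded away from zero. (A sequence stops if it produces a posterior that is not diffuse.) An inconsistent rule can thus be brought by true premises to deny, with as much confidence as we please, an event of positive probability.

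Call the rule *derivable* if each $C\circ\pi$ is strictly positive and is a uniform limit of densities $q_k$ with $\pi\to_C q_k$. Here a randomizer is adjoined, as in section 5. A derivable rule does only what Jeffrey's rule can do, to any accuracy, with bounds entailed by the constraint.

Finally, a *fault* is a triple $(C,\pi,\tau)$, with $\tau\in C$ strictly positive, such that $D(\tau,C\circ\pi)>D(\tau,\pi)$.

**Theorem 4** *For an invariant rule on finite constraints, the following are equivalent: (i) it is consistent; (ii) it has no fault; (iii) it is derivable.*

*Moreover, suppose it has a fault in which $C\circ\pi$ is strictly positive. Let $t$ and $p$ be diffuse, with $D(\tau,\pi)<D(t,p)<\infty$. Then every diffuse $q$ for which $q/p$ is simple can be reached from $p$ by finitely many constraints that are true of $t$.*

*Proof.* Put $\kappa=C\circ\pi$ and $\theta=\log(\kappa/\pi)$. Strictly positive vectors are dense in $C$. So (ii) says that $\kappa$ is always strictly positive, with $\langle\theta\rangle_\tau\ge0$ for all $\tau\in C$. By Theorem 1(a), this follows from (iii).

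Conversely, assume (ii) and $\kappa\ne\pi$. For $0<s<1$, strict concavity gives $\langle e^{s\theta}\rangle_\pi<1$. Hence $\log(\pi[s\theta]/\pi)$ has positive expectation throughout $C$, and $\pi\to_C\pi[s\theta]$. Letting $s\to1$ gives (iii).

If (ii) holds, then by (4) a true constraint never increases the divergence from $t$. Coarse-graining to $A$ and its complement shows that every attainable $q$ obeys

$$t(A)\log\frac1{q(A)}\le D(t,p)+\log2 .$$

This gives (i).

Now suppose there is a fault. Put $d_0=D(\tau,\pi)$, and let $t$ and $p$ be diffuse with $d_0<d=D(t,p)<\infty$. Choose a partition with $t(A_i)=\tau_i$. We claim that for each $d'\in(d_0,d)$ there is a diffuse $p'$ such that

$$p'/p\text{ is simple},\qquad p'(A_i)=\pi_i,\qquad D(t,p')=d'. \tag{5}$$

The divergence is the supremum of its coarse-grainings $D_{\mathcal B}$ over finite partitions $\mathcal B$, and these increase under refinement (Pinsker, 1964, ch. 2). So we can choose a proper refinement $\mathcal B$ of our partition with

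$$\eta=d-D_{\mathcal B}(t,p)<d'-d_0 .$$

Consider the diffuse $p'$ for which $p'/p$ is constant on the cells of $\mathcal B$ and $p'(A_i)=\pi_i$. They form a finite-dimensional convex set, on which $D(t,p')=D_{\mathcal B}(t,p')+\eta$. This expression equals $d_0+\eta$ when $p'(B)=t(B)\pi_i/\tau_i$ for every cell $B\subset A_i$. It tends to infinity when some $p'(B)$ tends to zero. By continuity it takes the value $d'$, which proves the claim.

By (2), true reports lead from $p$ to $p'$. Next impose the constraint $C$ on the partition $(A_i)$. This constraint is true of $t$. If some $\kappa_i=0$, the rule assigns probability zero to $A_i$, and (i) fails.

Otherwise the divergence rises by the fixed amount $\delta=D(\tau,\kappa)-d_0>0$. Taking $d'>d-\delta/2$, we have increased it by more than $\delta/2$ in all. Repeat the procedure until the divergence exceeds $D(t,q)$. Then (2) supplies true reports which lead exactly to $q$. Since $q(A_1)$ can be chosen arbitrarily small, (i) fails in this case as well. QED.

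This is a probabilistic counterpart of the theorem of Post (1921), that adding an underivable axiom scheme to the propositional calculus makes every formula derivable. Invariance plays the part of closure under substitution.

## 7 The Rényi rules and the Judy Benjamin problem

The rules in Uffink's continuum maximize

$$U_r(q,p)=\Big(\int (q/p)^r q\Big)^{-1/r},\qquad r>-1,$$

where $U_0=\exp(-D(q,p))$. They are invariant, so Theorem 4 applies to them.

Suppose first that $-1<r<0$, and write $\rho=\kappa/\pi$. The rule maximizes $\langle\rho^{1+r}\rangle_\pi$. The function $\rho^{1+r}$ has infinite slope at zero, so the maximizer is strictly positive. The first-order condition and Jensen's inequality give, for $\tau\in C$,

$$\exp\big(r\langle\log\rho\rangle_\tau\big)\le\langle\rho^r\rangle_\tau\le\langle\rho^r\rangle_\kappa=\langle\rho^{1+r}\rangle_\pi\le1 .$$

Hence there is no fault. For $r=0$ the first-order condition reads $\langle\log\rho\rangle_\tau\ge D(\kappa,\pi)\ge0$, and again there is no fault.

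For $r>0$ a fault is provided by the Judy Benjamin problem (van Fraassen, 1981). Take $\pi=(\epsilon/2,\epsilon/2,1-\epsilon)$, and let $C$ require that the first two probabilities stand in the ratio $1:3$. Put $u_r=U_r\big((\tfrac14,\tfrac34),(\tfrac12,\tfrac12)\big)$. The total posterior probability $\beta$ of the first two events minimizes

$$\beta^{1+r}(\epsilon u_r)^{-r}+(1-\beta)^{1+r}(1-\epsilon)^{-r}.$$

So $\beta=\epsilon u_r/Z$, where $Z=1-\epsilon+\epsilon u_r$. For $\tau=(m/4,3m/4,1-m)$ one finds

$$D(\tau,\kappa)-D(\tau,\pi)=m\log(u_0/u_r)+\log Z .$$

By the strict inequality of power means, $u_r<u_0$. Also $\log Z\ge-2\epsilon$ for $\epsilon\le\frac12$. Take $m=L\epsilon$ with a fixed $L>2/\log(u_0/u_r)$. This gives a fault with a strictly positive posterior for all small $\epsilon$, and $D(\tau,\pi)\to0$ as $\epsilon\to0$.

The continuum therefore divides at Shannon's entropy. The rules with $-1<r\le0$ are consistent. An agent who uses a rule with $r>0$, and whose prior $p$ has finite, non-zero divergence from a diffuse truth, can be led by true statements to *every* diffuse $q$ with $q/p$ simple. For these rules Jaynes' forecast is correct.

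In the original problem $\epsilon=\frac12$. Uffink's analysis allows Judy any probability between $1/3$ and $0.6$ for the third event. Requiring $\langle\log\rho\rangle_\tau\ge0$ at $m=0$ and $m=1$ shows that a consistent invariant rule must choose

$$\tfrac12\le\kappa_3\le1-3^{-3/4}\approx0.561 .$$

By Theorem 3, exactly one solution of the constraint can be reached by exact steps with a randomizer. It has $\kappa_3=1/(1+u_0)\approx0.533$.

## 8 Conclusions

The Shannon relative entropy is already implicit in Jeffrey's rule. It decides which beliefs true reports can produce on a continuum, and up to scale it is the only lower semicontinuous measure of error that respects them. For linear constraints on finitely many outcomes, with a randomizer and a positive solution, the maximum entropy posterior is the only solution that can be deduced from the probabilities which the constraints fix.

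Consistency in the logical sense achieves less than uniqueness, but it does achieve something definite. Among invariant rules on finite constraints it admits exactly those which are derivable from Jeffrey's. This excludes the Rényi rules with $r>0$ and retains those with $r\le0$. To single out the MREP we needed the further demand that hearing a consequence of one's information in advance should make no difference.

The results have limits. The reports in our constructions concern finely divided events, and we have given no bound on their number. The theorems also take constraints as given. They leave untouched the problem, which Uffink regarded as the most serious one, of how data are to be turned into constraints.

## 9 Appendix

We prove Theorem 1, omitting the subscript $K$.

**Necessity.** In a bound step from $p$ to $p'$, with $a=p(A)<c\le t(A)$,

$$\big\langle\log(p'/p)\big\rangle_t=t(A)\log\frac ca+(1-t(A))\log\frac{1-c}{1-a}.$$

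The right-hand side vanishes at $c=a$ and is strictly increasing in $c$ up to $t(A)$, so it is positive. Summing over the steps gives (1). Moreover, $\theta$ is a constant plus a linear combination of the indicators of the events used. For exact steps these events are settled.

**Dividing events.** We use the convexity theorem of Lyapunov (1940) in the following form. Given finitely many densities, an event $E$, and weights $w_k\ge0$ with $w_1+\dots+w_N=1$, one can partition $E$ into sets $E_k$ such that $\mu(E_k)=w_k\mu(E)$ for each of the densities $\mu$. Since $K$ spans a finite-dimensional space, this can be done for a given belief and all members of $K$ at once. We then call $E_k$ a *fraction* $w_k$ of $E$. A fraction of a settled event is settled.

The first lemma gives the informant control over the size of a step.

**Lemma 1** *Let $p$ be diffuse, $h>0$, and $e^hp(A)<t(A)$ for all $t\in K$. Then $p\to p[h1_A]$. If $A$ is settled, then $p\Rightarrow p[h1_A]$.*

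*Proof.* The hypothesis implies $0<p(A)<1$. Since $p(A)<p[h1_A](A)\le e^hp(A)$, a single bound step proves the first assertion.

Let $A$ be settled, and let $t$ denote any member of $K$. Put $\sigma=e^h$ and $b_0=t(A)/4$. Choose $N\ge4$ with $1/N\le(\sigma-1)b_0/2$. Divide $A$ into $N$ equal fractions $A_1,\dots,A_N$, and put

$$p_k=p[h1_{A_1\cup\dots\cup A_k}],\qquad p_0=p.$$

We show that two exact steps lead from $p_{k-1}$ to $p_k$.

Since $p_k\le\sigma p$, the numbers

$$\delta=t(A_k)-p_k(A_k),\qquad \delta'=t(A\setminus A_k)-p_k(A\setminus A_k)$$

are positive, and $\delta\le1/N$. On the complement of $A$, the probability under $p_k$ exceeds that under $t$ by $\delta+\delta'$. Take fractions from now on with respect to $p_k$ and $K$. Let $B_0$ be the union of $A\setminus A_k$ with a fraction $\delta'/(\delta+\delta')$ of the complement of $A$. Then $B_0$ is settled and disjoint from $A_k$, and

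$$p_k(B_0)=t(B_0)\ge b_0 .$$

Consider the equation

$$(\sigma-1)\,b\,\big(1-b-t(A_k)\big)=\delta . \tag{6}$$

Its left-hand side vanishes at $b=0$, and is at least $(\sigma-1)b_0/2\ge\delta$ at $b=b_0$. So there is a solution $b\in(0,b_0]$. Let $B$ be a fraction of $B_0$ with $p_k(B)=t(B)=b$, and put

$$p'=p_{k-1}[h1_{A_k\cup B}]=p_k[h1_B].$$

By (6),

$$p'(A_k\cup B)=\frac{t(A_k)-\delta+\sigma b}{1+(\sigma-1)b}=t(A_k)+b=t(A_k\cup B).$$

Hence the exact step on the settled event $A_k\cup B$ leads from $p_{k-1}$ to $p'$. Further, $p_k=p'[-h1_B]$ and $p_k(B)=t(B)$. So the exact step on $B$ leads from $p'$ to $p_k$. Both reported probabilities lie in $(0,\frac12]$. QED.

The second lemma allows the agent to follow a curve.

**Lemma 2** *Let $V$ be the real span of finitely many integer-valued simple functions, including the constant $1$. Let $\theta_s$, $0\le s\le1$, be a continuously differentiable curve in $V$ such that*

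$$\langle\dot\theta_s\rangle_t>\langle\dot\theta_s\rangle_{p[\theta_s]}\quad\text{for all }s\text{ and all }t\in K. \tag{7}$$

*Then $p[\theta_0]\to p[\theta_1]$. If all functions in $V$ are settled, then $p[\theta_0]\Rightarrow p[\theta_1]$.*

*Proof.* We treat both assertions together, saying that a density is reached if it is reached by the relevant kind of step. Fix a finite partition on whose cells all functions in $V$ are constant. Fix $s_*\in[0,1]$, put $p_*=p[\theta_{s_*}]$, and consider the open subset of $V$

$$O=\{g\in V:\ \min_{t\in K}\langle g\rangle_t>\langle g\rangle_{p_*}\}.$$

Let $g\in O$ be rational-valued. We claim that $p[\eta+\epsilon g]$ is reached from $p[\eta]$ for all $\eta\in V$ near $\theta_{s_*}$ and all sufficiently small $\epsilon>0$, uniformly in $\eta$.

After adding a constant and multiplying by a positive integer, we may assume that $g$ has values in $\{0,\dots,M\}$. Divide every cell into $M$ equal fractions with respect to $p$ and $K$, and number them modulo $M$. Let $E_j$ consist of the fractions numbered $j+1,\dots,j+g$ in each cell, where $g$ stands for its value on that cell. Then

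$$\sum_{j=1}^M1_{E_j}=g,\qquad t(E_j)=\frac{\langle g\rangle_t}{M},\qquad p_*(E_j)=\frac{\langle g\rangle_{p_*}}M .$$

Thus $p_*(E_j)<\min_K t(E_j)$, and $E_j$ is settled if $g$ is. When $\eta$ is near $\theta_{s_*}$ and $\epsilon$ is small, the ratio of each density $p[\eta+\epsilon\sum_{i<j}1_{E_i}]$ to $p_*$ is uniformly near $1$. So Lemma 1, with $h=\epsilon$, applies to $E_1,\dots,E_M$ in turn. This proves the claim.

By (7) and the compactness of $K$, we have $\dot\theta_{s_*}\in O$. Rational-valued functions are dense in $V$. Hence $\dot\theta_{s_*}$ lies in the interior of the convex hull of finitely many rational-valued $g_1,\dots,g_l\in O$. For $s<s'$ sufficiently near $s_*$, the difference quotient of the curve lies in this hull too, so that

$$\theta_{s'}-\theta_s=\sum_i\epsilon_ig_i,\qquad\epsilon_i\ge0,\qquad\sum_i\epsilon_i=s'-s .$$

Applying the claim to each $g_i$ in turn, we reach $p[\theta_{s'}]$ from $p[\theta_s]$. By compactness, $[0,1]$ can be divided into finitely many intervals $[s,s']$ of this kind. QED.

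**Sufficiency.** Assume the conditions of (a) or (b), and put $\gamma=\min_K\langle\theta\rangle_t>0$. Write $\theta$ as a combination of integer-valued simple functions $g_i$, chosen to be settled in case (b).

The straight path $s\theta$ need not satisfy (7), because it may first approach the truth and then recede from it. We therefore let the agent acquire a mistaken opinion about a fair coin on the first part of the way, and give it up on the second.

Take a finite partition on whose cells the $g_i$ are constant, and divide each cell into two equal fractions with respect to $p$ and $K$. Let $\xi=1$ on the first halves and $\xi=-1$ on the second. Then $\langle\xi\rangle_t=0$ for all $t\in K$. Let $V$ be spanned by $1$, $\xi$ and the $g_i$. In case (b) all its members are settled.

The function $\psi(s)=\log\langle e^{s\theta}\rangle_p$ is convex and vanishes at $0$ and $1$. Hence

$$W(s)=\tfrac12\gamma s-\psi(s)$$

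is concave and non-negative on $[0,1]$, with $W(0)=0$ and $W(1)=\gamma/2$.

Choose $L$ with $L\tanh(L\gamma/2)\ge1$. Let $v$ be the solution on $[0,\infty)$ of

$$v'=\min(L,\coth v),\qquad v(0)=0,$$

where $\coth 0=\infty$. It is continuously differentiable, and $v(y)=Ly$ until $\tanh v$ reaches $1/L$. Therefore $0\le v'\tanh v\le1$ everywhere, and $v'(y)\tanh v(y)=1$ for $y\ge\gamma/2$.

Put $z(s)=v(W(s))$. Then

$$\dot z\tanh z\le\dot W. \tag{8}$$

This is clear where $\dot W\ge0$. Where $\dot W(s)<0$, concavity gives $W(s)\ge W(1)=\gamma/2$, and (8) is an equality.

Now take $\theta_s=s\theta+z(s)\xi$, so that $\theta_0=0$. Under $p$ the variables $\theta$ and $\xi$ are independent, and $\xi$ is fair. Their means under $p[\theta_s]$ are therefore $\dot\psi(s)$ and $\tanh z(s)$. By (8), for every $t\in K$,

$$\langle\dot\theta_s\rangle_{p[\theta_s]}=\dot\psi+\dot z\tanh z\le\dot\psi+\dot W=\tfrac12\gamma<\langle\theta\rangle_t=\langle\dot\theta_s\rangle_t .$$

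By Lemma 2 the agent reaches $p[\theta_1]=q[z(1)\xi]$. Finally, the event $\xi=1$ is settled with probability $\frac12$, and $q$ also gives it probability $\frac12$. The exact step on this event leads from $q[z(1)\xi]$ to $q$. QED.
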